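# Idle probabilities and limiting means of periodic M/M/S systems with harmonic batch arrivals, batch service, or both

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare four periodic $M/M/S$ systems with the same drift. Customers arrive, and are served, either singly or in batches of size $k\le S$ at an intensity proportional to $1/k$. The mean arrival intensity is $Sa(t)$ and the service intensity is $\mu(t)>0$. Both functions are Lipschitz, the systems are stable, and $a$ has only zeros of finite order. As $S\to\infty$, the limiting idle probability is exponentially small without batches and equals $\exp\{-\Theta(\log^2S)\}$ with batch arrivals. At instants where $a(t)>0$, it is asymptotic to a multiple of $S^{-2}$ with batch service, and to a multiple of $S^{-1}(\log S)^{\mu(t)/a(t)-1}$ with both kinds of batches. The zeros of $a$ are also treated. We further prove that the limiting means, which had appeared to coincide in numerical experiments, increase strictly with either kind of batching for every $S\ge2$.

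## 1. Introduction

Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva [1] obtained convergence bounds for four inhomogeneous queueing systems with $S$ servers:

I. the ordinary $M/M/S$ system with intensities $\lambda(t)$ and $\mu(t)$;

II. the system in which batches of size $k\le S$ arrive with intensity $\lambda(t)/(Sk)$;

III. the system in which batches of size $k\le S$ are served with intensity $\mu(t)/k$;

IV. the system with both kinds of batches.

In their computations for $S=100$, the limiting means appeared to coincide while the idle probabilities differed. They left the explanation open.

We ask how the idle probability of each system depends on the number of servers when $\lambda(t)=Sa(t)$. There are four different answers, each governed by a different feature of the intensities. Under the assumptions of Section 2, and at an instant with $a(t)>0$, they are as follows.

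| System | Idle probability | The exponent depends on |
|---|---|---|
| I (if $\max m<1$) | $\sim e^{-Sm(t)}$ | the offered load $m(t)$, an average over the past |
| II | $\exp\{-\frac\rho2\log^2S+O(\log S)\}$ | the mean load $\rho$ |
| III | $\sim c(t)S^{-2}$ | nothing |
| IV | $\sim c(t)S^{-1}(\log S)^{\mu(t)/a(t)-1}$ | the load at the instant $t$ only |

For systems I and II we reduce the problem to known infinite-server formulas [3, 4], and the first line of the table is essentially classical. The main results concern systems III and IV.

Large-batch limits of queues were studied in [5, 6]. They describe the queue on the scale of the batch size and do not give the probability of a single state. Service at intensities $1/k$ without arrivals is the harmonic descent chain of Aldous, Janson and Li [7], and Aldous and Janson [8] obtained sharp asymptotics and large deviations for its absorption time. The same intensities define the harmonic particle models [9, 10]. The exact solutions in those papers do not cover the cutoff at $S$ or the arrivals considered here. We know of no earlier asymptotics for the idle probabilities of systems III and IV, even with constant intensities.

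The argument for system IV has three steps. We first obtain a scaling limit of the periodic regime. We then construct an explicit function that solves the backward Kolmogorov system up to a bounded relative error. Finally we use this function on a shrinking time interval, which removes the error.

Section 2 describes the systems and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 returns to the example of [1].

## 2. System description and definitions

Let $a\ge0$ and $\mu>0$ be 1-periodic Lipschitz functions with means $\bar a$ and $\bar\mu$. Put
$$\varepsilon(s,t)=\int_s^ta(r)\,dr,\qquad M(s,t)=\int_s^t\mu(r)\,dr,\qquad \rho=\frac{\bar a}{\bar\mu},\qquad \rho^*=\max\frac a\mu .$$
Throughout we assume that, for some $c>0$ and $d\ge1$,
$$\rho<1,\qquad \varepsilon(s,t)\ge c(t-s)^d\quad(0\le t-s\le1).\tag{1}$$
The second condition holds if $a$ is positive, or real analytic and not identically zero. Temporary overload is allowed.

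For functions on $\{0,1,\dots\}$ define
$$A_1f(n)=S\,(f(n+1)-f(n)),\qquad A_2f(n)=\sum_{k=1}^S\frac{f(n+k)-f(n)}k,$$
$$B_1f(n)=(n\wedge S)(f(n-1)-f(n)),\qquad B_2f(n)=\sum_{k=1}^{n\wedge S}\frac{f(n-k)-f(n)}k .$$
The four systems have the time-dependent generators
$$L^1=aA_1+\mu B_1,\quad L^2=aA_2+\mu B_1,\quad L^3=aA_1+\mu B_2,\quad L^4=aA_2+\mu B_2,$$
and transition operators $P^j_{s,t}$. Let $X_j(t)$ be the number of customers in the periodic limiting regime, which exists by Lemma 1 below. Put
$$p_0^{(j)}(t)=P\{X_j(t)=0\},\qquad \varphi_j(t)=EX_j(t).$$
We drop $j$ when it is clear. Positive constants $c,C$ do not depend on $S$. We write $H_n=\sum_{k\le n}1/k$, and $\asymp$ means that the ratio is bounded away from $0$ and $\infty$.

The offered load per server is
$$m(t)=\int_{-\infty}^ta(r)e^{-M(r,t)}dr\le\rho^*.$$
All four systems have the drift $Sa-\mu\,(n\wedge S)$. Hence
$$\varphi_j(t)-Sm(t)=\int_{-\infty}^t\mu(r)e^{-M(r,t)}E(X_j(r)-S)^+dr,\qquad \int_0^1\mu(r)E(X_j(r)\wedge S)\,dr=S\bar a.\tag{2}$$

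Let $b$ be the periodic function with $b'=a-\rho\mu$ and $\int_0^1\mu b=0$. For $x\ge0$ put
$$K_{s,t}(x)=\int_s^t\mu(r)e^{-x\varepsilon(r,t)}dr,\qquad U_{s,t}=\sum_{i\ge1}\frac{K_{s,t}^{*i}}{i!},$$
where $*$ denotes convolution on $[0,\infty)$.

## 3. Main results

For $j=3,4$, the variable $X_j(t)/S$ has a limit in distribution $Y_j(t)$, described in Lemma 2.

**Theorem 1.** *Assume (1), fix $t$, and let $S\to\infty$.*

*(i) $p_0^{(1)}(t)\le e^{-Sm(t)}$. If $\max m<1$, then $p_0^{(1)}(t)\sim e^{-Sm(t)}$.*

*(ii) $p_0^{(2)}(t)\asymp\exp\{-\frac\rho2H_S^2-b(t)H_S\}$.*

*(iii) $p_0^{(3)}(t)\sim c_3(t)\,K_{t-1,t}(S)/S$.*

*(iv) $p_0^{(4)}(t)\sim c_4(t)\,U_{t-1,t}(\log S)/S$.*

*The constants are finite and positive, and are given by*
$$c_3(t)=E\big[Y_3(t)^{-1};\,Y_3(t)\le1\big],\qquad c_4(t)=\lim_{s\uparrow t}\ \exp\Big\{-\int_{t-1}^s\frac{\mu(r)\,dr}{\varepsilon(r,t)}\Big\}\,E\,Y_4(s)^{\varepsilon(s,t)-1}.$$

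The growth of $K$ and $U$ is determined by the intensities just before $t$.

**Corollary 1.** *Let $a(t)>0$ and $\theta=\mu(t)/a(t)$. Then*
$$p_0^{(3)}(t)\sim\frac{\theta c_3(t)}{S^2},\qquad p_0^{(4)}(t)\sim\frac{c_4(t)D}{\Gamma(\theta)}\,\frac{(\log S)^{\theta-1}}S,$$
*where $D=\bar a^{\theta}\exp\int_{t-1}^t\frac{\mu(r)-\theta a(r)}{\varepsilon(r,t)}\,dr$.*

**Corollary 2.** *Let $\varepsilon(t-\tau,t)\sim\beta\tau^q$ as $\tau\downarrow0$, with $\beta>0$ and $q>1$. Put $\gamma=1-1/q$ and $D_0=\mu(t)\beta^{-1/q}\Gamma(1+1/q)$. Then*
$$p_0^{(3)}(t)\sim\frac{c_3(t)D_0}{S^{1+1/q}},\qquad \log\big(Sp_0^{(4)}(t)\big)\sim\Big(1+\frac1\gamma\Big)\big(D_0\Gamma(1+\gamma)\big)^{\frac1{1+\gamma}}(\log S)^{\frac{q-1}{2q-1}}.$$

The second theorem shows that the means differ, and that the difference is small in light traffic.

**Theorem 2.** *Assume (1). For every $t$ the following hold.*

*(i) If $S\ge2$, then $Sm(t)<\varphi_1(t)<\varphi_j(t)<\varphi_4(t)$ for $j=2,3$.*

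*(ii) For $j=2,3,4$ and large $S$, $\varphi_j(t)-Sm(t)\ge cS$. If $\max m<1$, then $\varphi_1(t)-Sm(t)\to0$.*

*(iii) If $\rho^*<1$, then $\varphi_4(t)-Sm(t)\le S\rho^{*2}/(1-\rho^*)$.*

## 4. Bounds uniform in the number of servers

The first lemma is the convergence bound of [1, 2] in dual form, with weights chosen to make the rate independent of $S$. Put
$$\Delta f(n)=f(n+1)-f(n),\qquad z=\rho^{-1/2},\qquad v(n)=z^{n/S},\qquad \alpha=(\sqrt{\bar\mu}-\sqrt{\bar a})^2.$$

**Lemma 1.** *Each system has a periodic limiting regime, with $Ev(X(t))\le C$ and $P_{s,t}v(0)\le C$. If $|\Delta f|\le1$, then*
$$|Ef(X(t))-P_{s,t}f(n)|\le CSe^{-\alpha(t-s)}v(n).\tag{3}$$

*Proof.* We have $\Delta A_i=A_i\Delta$ and $\Delta B_i=\tilde B_i\Delta$. Here $\tilde B_ig(n)=B_ig(n)$ for $n\ge S$, while for $n<S$
$$\begin{aligned}\tilde B_1g(n)&=n(g(n-1)-g(n))-g(n),\\ \tilde B_2g(n)&=\sum_{k=1}^n\Big(\frac1k-\frac1{n+1}\Big)(g(n-k)-g(n))-g(n).\end{aligned}\tag{4}$$
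Thus $\Delta P_{s,t}=\tilde P_{s,t}\Delta$, where $\tilde P$ belongs to a Markov chain with killing. Let $\tilde L$ be its generator.

Put $\alpha(t)=\mu(t)(1-1/z)-a(t)(z-1)$, which has mean $\alpha$. Convexity of the exponential gives
$$\tilde Lv\le-\alpha(t)v,\qquad Lv\le-\alpha(t)v+z\mu(t).$$
The second inequality gives $P_{s,t}v(0)\le C$. The first gives
$$|P_{s,t}f(n)-P_{s,t}f(0)|\le Ce^{-\alpha(t-s)}\sum_{i<n}v(i)\le CSe^{-\alpha(t-s)}v(n).$$
Average this over the state at time $s$ of a system that was empty at time $s'<s$. It follows that the laws at time $t$ converge as $s'\to-\infty$. The limit is periodic and satisfies the stated bounds. ∎

For systems III and IV, let $\Pi$ be a Poisson measure on $\mathbb R\times(0,1]$ with intensity $\mu(r)\,dr\,dy/y$, and consider
$$Y(t)=Y(s)+I(s,t)-\int_{(s,t]\times(0,1]}y\,\mathbf 1\{y\le Y(r-)\}\,\Pi(dr,dy).\tag{5}$$
For system III the input is $I(s,t)=\varepsilon(s,t)$. For system IV it is the sum of the marks $y$ over $(s,t]$ of an independent Poisson measure with intensity $a(r)\,dr\,dy/y$. Since
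$$\int_0^1|y\mathbf 1\{y\le x\}-y\mathbf 1\{y\le x'\}|\,\frac{dy}y\le|x-x'|,$$
Picard iteration in $L^1$ gives a unique solution.

**Lemma 2.** *For $j=3,4$ there is a solution $Y_j$ of (5) such that $X_j(t)/S\Rightarrow Y_j(t)$ for every $t$. Moreover, $P\{Y_j(t)<\delta\}>0$ for every $\delta>0$, and $P\{Y_3(t)=1\}=0$.*

*Proof.* Put $y_k=e^{H_k-H_S}$ for $0\le k\le S$. Then $k/S\le y_k\le(k+1)/S$ and $\int_{y_{k-1}}^{y_k}dy/y=1/k$. We can therefore drive $X$ by the same Poisson measures, reading a mark in $(y_{k-1},y_k]$ as a batch of size $k$. For such a mark put $\hat y=k/S$, and put $\hat y=0$ for $y\le y_0$. Then $\int_0^1|\hat y-y|\,dy/y\le(1+H_S)/S$, and
$$\int_0^1\big|\hat y\,\mathbf 1\{y\le y_{n\wedge S}\}-y\,\mathbf 1\{y\le x\}\big|\,\frac{dy}y\le\frac{2+H_S}S+\Big|\frac nS-x\Big|.$$
In system III the scaled Poisson input differs from $\varepsilon(s,t)$ by $O(S^{-1/2})$ in $L^1$. Gronwall's inequality gives, for fixed $s<t$,
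$$E|X(t)/S-Y(t)|\le e^{M(s,t)}E|X(s)/S-Y(s)|+o(1).\tag{6}$$

Apply (6) to systems empty at time $s$, use (3), and let $s\to-\infty$. This shows that the laws of $X_j(t)/S$ form a Cauchy sequence in the Wasserstein metric. By (6) again, their limits evolve according to (5).

Let $0<\delta\le1$. Choose $\tau$ small and $R$ large. With positive probability, $Y(t-\tau)\le R$, the input $I(t-\tau,t)$ is below $\delta/2$, and $\Pi$ has more than $4(R+\delta)/\delta$ points in $(t-\tau,t]\times[\delta/4,\delta/2]$. On this event $Y$ must go below $\delta/2$, since otherwise all these marks would be subtracted and $Y$ would become negative. Hence $Y(t)<\delta$.

Finally, let $\sigma$ be the sum of all marks of $\Pi$ over $(t-\tau,t]$. It is independent of $Y_3(t-\tau)$. It has no atoms, being infinitely divisible with infinite Lévy measure [13, Theorem 27.4]. If $Y_3(t)=1$ and $\sigma+\varepsilon(t-\tau,t)\le1/4$, then every mark is subtracted, so $\sigma=Y_3(t-\tau)+\varepsilon(t-\tau,t)-1$. This has probability zero. Therefore
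$$P\{Y_3(t)=1\}\le P\{\sigma+\varepsilon(t-\tau,t)>1/4\}\to0\qquad(\tau\downarrow0).\qquad∎$$

**Lemma 3.** *For $j=3,4$ and every $0<\nu<1$,*
$$\sup_{S,t}E\Big(\frac S{X_j(t)+1}\Big)^\nu<\infty.$$
*For $j=3$ this also holds for some $\nu>1$. In particular, $Y_j(t)>0$ almost surely.*

*Proof.* Fix $\nu<1$ and put
$$\Theta=\sup_{t,\ y\ge1}(S/y)^\nu P\{X(t)\le y\}\le S^\nu.$$
For $1\le y\le S/3$ let $N=\lceil2y\rceil$ and $f(n)=(1-n/N)^+$. The arrival operator satisfies $Af\le-hf$, with $h=S/N$ in system III and $h=H_S-H_N$ in system IV. For $n\le N$ we have $B_2f(n)\le1$, and for $n>N$
$$B_2f(n)\le\sum_{i<N}\frac{N-i}{N(n-i)}\le\frac Nn.$$
Also
$$E\min(1,N/X(r))\le\int_0^1P\{X(r)\le N/u\}\,du\le\frac{\Theta\,(N/S)^\nu}{1-\nu}.$$

Thus the periodic function $F(r)=Ef(X(r))$ satisfies $F'\le-ahF+C\mu\Theta(y/S)^\nu$. Integrate over a period. By (1), $K_{t-1,t}(h)\le Ch^{-1/d}$, so for $h\ge1$
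$$P\{X(t)\le y\}\le2F(t)\le Ch^{-1/d}\,\Theta\,(y/S)^\nu.\tag{7}$$

There is $\delta>0$, independent of $S$, such that $y\le\delta S$ implies $h\ge1$ and $Ch^{-1/d}\le1/2$. Hence $\Theta\le\max(\Theta/2,\delta^{-\nu})$, and so $\Theta\le\delta^{-\nu}$. In system III, (7) now gives $P\{X(t)\le y\}\le C(y/S)^{\nu+1/d}$. Since $\nu<1$ was arbitrary, these tail bounds prove the lemma. ∎

## 5. Bounds for the idle probability

### 5.1. The ordinary system

We compare systems I and II with the infinite-server system having the same input. The latter can be coupled below $X$. From equal initial states, the two coincide until the number of customers first exceeds $S$.

In system I the limiting infinite-server law is Poisson with mean $Sm(t)$. This gives the upper bound in Theorem 1(i).

Suppose $\max m<1$, and start both systems empty at $s=t-2S/\alpha$. By (3), this changes the idle probability by $O(Se^{-2S})$. Let $\mathcal E$ be the event that the infinite-server system is empty at time $t$, and $\mathcal B$ the event that it exceeds $S$ during $[s,t]$. Then $P(\mathcal E)\ge e^{-Sm(t)}$ and
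$$P(\mathcal B)\le\int_s^tSa(r)\,P\{\mathrm{Poisson}(Sm(r))\ge S\}\,dr\le Ce^{-cS}.\tag{8}$$

The customers who leave before $t$ form a Poisson process independent of $\mathcal E$, and on $\mathcal E$ there are no other customers. Hence $P(\mathcal B\mid\mathcal E)\le P(\mathcal B)$. On $\mathcal E\setminus\mathcal B$ system I is empty at time $t$, which proves (i).

### 5.2. The system with batch arrivals

An infinite-server system with $n$ customers at time $s$ is empty at time $t$ with probability $(1-e^{-M(s,t)})^ne^{-\Lambda(s)}$, where
$$\Lambda(s)=\int_s^ta(r)h(M(r,t))\,dr,\qquad h(x)=\sum_{k=1}^S\frac{1-(1-e^{-x})^k}k.$$
Hence $p_0(t)\le e^{-\Lambda(-\infty)}$.

For the lower bound put $\eta=(1-\rho)/2$ and $\delta=\eta/(2\rho^*)$. By (2), every period contains an instant $s$ with $E(1-X(s)/S)^+\ge2\eta$. At this instant $P\{X(s)\le(1-\eta)S\}\ge\eta$. For large $S$, choose such an $s<t$ with
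$$e^{-\bar\mu}\delta S<e^{M(s,t)}\le\delta S.$$

In the infinite-server system started at time $s$, the batches that leave entirely before $t$ are independent of the event that the system is empty at $t$. Their expected total size is
$$\int_s^ta(r)\sum_{k\le S}(1-e^{-M(r,t)})^kdr\le\rho^*e^{M(s,t)}\le\frac{\eta S}2.$$
With probability at least $1/2$, their total size is at most $\eta S$. If also $X(s)\le(1-\eta)S$ and the infinite-server system is empty at $t$, then the level $S$ is never exceeded. Therefore
$$p_0(t)\ge\frac\eta2\Big(1-\frac{e^{\bar\mu}}{\delta S}\Big)^Se^{-\Lambda(-\infty)}\ge c\,e^{-\Lambda(-\infty)}.$$

It remains to estimate $\Lambda(-\infty)$. We have $h(x)-(H_S-x)=\sum_{k>S}(1-e^{-x})^k/k$. Its integral over $[0,H_S]$ is at most $e^{H_S}\sum_{k>S}\frac1{k(k+1)}\le e$. Since $h(x)\le Se^{-x}$, also $\int_{H_S}^\infty h\le1$. Writing $a=\rho\mu+b'$ and integrating by parts gives
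$$\Lambda(-\infty)=\int_{-\infty}^ta(r)(H_S-M(r,t))^+dr+O(1)=\frac\rho2H_S^2+b(t)H_S+O(1).$$
The last step uses $\int_0^1\mu b=0$. This proves (ii).

### 5.3. The system with batch service

Put $G_S(r)=E[S/X(r);\,1\le X(r)\le S]$. The forward equation at state $0$ is $p_0'=-Sap_0+\mu G_S/S$. By periodicity,
$$(1-e^{-S\bar a})\,Sp_0(t)=\int_{t-1}^t\mu(r)e^{-S\varepsilon(r,t)}G_S(r)\,dr.\tag{9}$$

By Lemma 3, $G_S$ is uniformly bounded. If $r_S\to t$, then $E|X(r_S)-X(t)|/S\le C|t-r_S|\to0$, so $X(r_S)/S\Rightarrow Y_3(t)$. The limit has no atom at $0$ or $1$, and Lemma 3 gives uniform integrability. Hence $G_S(r_S)\to c_3(t)<\infty$. By Lemma 2, $c_3(t)>0$.

The weights in (9) have total mass $K_{t-1,t}(S)\ge c/S$. For each $\tau>0$, their mass on $[t-1,t-\tau]$ is exponentially small. This proves (iii).

### 5.4. The system with batch arrivals and batch service

Fix $t$. For $t-1\le s<t$, write $\varepsilon,M,K,U$ for $\varepsilon(s,t),M(s,t),K_{s,t},U_{s,t}$. Put $g(x)=xK(x)$. Since $xK^{*i}=i\,g*K^{*(i-1)}$,
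$$xU(x)=g(x)+(g*U)(x).\tag{10}$$

**Lemma 4.** *We have $-\varepsilon U\le U'\le MU$. As $x\to\infty$,*
$$\frac{U'(x)}{U(x)}\to0,\qquad \frac{U_{s,t}(x)}{U_{t-1,t}(x)}\to J(s):=\exp\Big\{-\int_{t-1}^s\frac{\mu(r)\,dr}{\varepsilon(r,t)}\Big\}.$$

*Proof.* We have $K(0)=M$ and $-\varepsilon K\le K'\le0$. For $i\ge2$,
$$(K^{*i})'=MK^{*(i-1)}+K'*K^{*(i-1)}.$$
Summation gives the first claim.

For any $\eta>0$ we have $|K'(x)|\le\eta K(x)+Ce^{-\eta x}$, while $K(x)\ge c/x$ for $x\ge1$. Hence $g'/g\to0$. Choose $R$ with $|g'|\le\eta g$ on $[R,\infty)$. Differentiating (10) gives $(xU)'=g'+g'*U$. For $x\ge R$, the first claim then yields
$$|(xU)'|\le\eta xU(x)+C\int_{x-R}^xU\le(\eta x+C)U(x).$$
Thus $U'/U\to0$. In particular, $U(x+y)/U(x)\to1$ locally uniformly in $y$, and
$$U(y)\le C_\eta e^{\eta|x-y|}U(x)\qquad(x,y\ge0,\ \eta>0).\tag{11}$$

Put $K^0=K_{t-1,t}-K$ and $V=\sum_{i\ge1}(K^0)^{*i}/i!$. Then $U_{t-1,t}=U+V+V*U$. Since $K^0(x)\le\bar\mu e^{-\varepsilon x}$, we have $V(x)\le Ce^{-\varepsilon x/2}$. By (11) and dominated convergence,
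$$\frac{U_{t-1,t}}U\to1+\int_0^\infty V=\exp\int_0^\infty K^0=\frac1{J(s)}.\qquad∎$$

Define
$$\psi(s,0)=S^{-\varepsilon},\qquad \psi(s,n)=\frac1S\Big(\frac nS\Big)^{\varepsilon-1}U(\log n)\quad(n\ge1).$$
The following bound is the key step. It holds for every $S$.

**Lemma 5.** *If $\varepsilon+M\le1/2$, then for all $n\ge0$*
$$e^{-\varepsilon-M}\psi(s,n)-\psi(s,S)\le P\{X(t)=0\mid X(s)=n\}\le e^{3\varepsilon+M}\psi(s,n).$$

*Proof.* Write $\psi=S^{-\varepsilon}w$. Here $w(0)=1$, $w(y)=\omega(\log y)/y$ for real $y\ge1$, and $\omega(x)=e^{\varepsilon x}U(x)$. By Lemma 4, $0\le\omega'/\omega\le1/2$. Hence
$$\frac y{y'}\le\frac{w(y')}{w(y)}\le\sqrt{\frac y{y'}}\quad(1\le y\le y'),\qquad w(1)=M\le\frac12.\tag{12}$$
In particular, $w$ is decreasing.

*The time derivative.* We have $\omega=\sum_{i\ge1}\kappa^{*i}/i!$, where $\kappa(x)=\int_s^t\mu(r)e^{x\varepsilon(s,r)}dr$. Also $\partial_s\kappa=-\mu(s)-a(s)x\kappa$. The analogue of (10) for $\omega$ gives
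$$\partial_s\omega=\partial_s\kappa+(\partial_s\kappa)*\omega=-\mu\Big(1+\int_0^x\omega\Big)-ax\omega.$$
Put $W(n)=1+\int_1^nw(y)\,dy$. For $n\ge1$ it follows that
$$S^\varepsilon\partial_s\psi(s,n)=a\log(S/n)\,w(n)-\mu\,\frac{W(n)}n.\tag{13}$$

*Service.* For $1\le n\le S$,
$$B_2w(n)=\sum_{i=0}^{n-1}\frac{w(i)-w(n)}{n-i}=\frac1n\sum_{i=0}^{n-1}w(i)-w(n)+\sum_{i=1}^{n-1}\frac{i\,(w(i)-w(n))}{n(n-i)}.$$
By (12), each term of the last sum lies in $[0,w(n)/n]$. Also $0\le\sum_{i<n}w(i)-W(n)\le w(1)\le nw(n)$. Therefore
$$\Big|B_2w(n)-\frac{W(n)}n\Big|\le w(n).\tag{14}$$
For $n>S$, some nonnegative terms are absent from $B_2w(n)$, so the upper bound remains valid.

*Arrivals.* For $1\le n\le S$,
$$A_2w(n)=\sum_{k\le n}\frac{w(n+k)-w(n)}k+\sum_{n<k\le S}\frac{w(n+k)}k-(H_S-H_n)w(n).$$
By (12), the first sum lies in $[-w(n),0]$. The second lies in $[0,2w(n)]$, because $\sqrt n\sum_{k>n}k^{-3/2}\le2$. Since $0\le\log(S/n)-(H_S-H_n)\le1$,
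$$-w(n)\le A_2w(n)+\log(S/n)\,w(n)\le3w(n).\tag{15}$$
For $n>S$ the middle expression is negative, so the upper bound again remains valid.

*The empty state.* Here
$$S^\varepsilon(\partial_s+L^4)\psi(s,0)=a\Big(\log S-H_S+\sum_{k\le S}\frac{w(k)}k\Big)\in[-a,3a].$$

Combining this with (13)–(15) gives
$$(\partial_s+L^4)\psi\le(3a+\mu)\psi\quad(n\ge0),\qquad (\partial_s+L^4)\psi\ge-(a+\mu)\psi\quad(n\le S).$$
These inequalities hold throughout $[s,t]$, and $\psi(t,n)=\mathbf 1\{n=0\}$. Thus $e^{3\varepsilon(r,t)+M(r,t)}\psi(r,X(r))$ is a bounded supermartingale, which proves the upper bound.

Likewise $e^{-\varepsilon(r,t)-M(r,t)}\psi(r,X(r))$, stopped when $X$ first exceeds $S$, is a bounded submartingale. If it is stopped at time $r$, its value is at most $\psi(r,S)=U_{r,t}(\log S)/S\le\psi(s,S)$. This proves the lower bound. ∎

*Proof of Theorem 1(iv).* Fix $s\in(t-1,t)$ with $\varepsilon+M\le1/2$, and put $Z_S=\psi(s,X(s))/\psi(s,S)$. By Lemma 5,
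$$E\big(e^{-\varepsilon-M}Z_S-1\big)^+\le\frac{Sp_0(t)}{U(\log S)}\le e^{3\varepsilon+M}EZ_S.$$
Lemmas 2–4 give $Z_S\Rightarrow Z:=Y_4(s)^{\varepsilon-1}$. By (11) and (12),
$$Z_S\le1+C\Big(\frac S{X(s)+1}\Big)^{1-\varepsilon/2},$$
so $(Z_S)$ is uniformly integrable by Lemma 3.

Let $\underline R$ and $\overline R$ be the lower and upper limits of $Sp_0(t)/U_{t-1,t}(\log S)$. They do not depend on $s$, and Lemma 4 gives
$$J(s)\,E\big(e^{-\varepsilon-M}Z-1\big)^+\le\underline R\le\overline R\le e^{3\varepsilon+M}J(s)\,EZ.$$
The right side is finite. The left side is positive, since $Z$ is unbounded by Lemma 2. The same inequalities imply
$$e^{-3\varepsilon-M}\,\overline R\le J(s)\,EZ\le e^{\varepsilon+M}\big(\underline R+J(s)\big).$$
Now let $s\uparrow t$. Since $\varepsilon(r,t)\le C(t-r)$, we have $J(s)\to0$. Hence $\underline R=\overline R=\lim_{s\uparrow t}J(s)EZ=c_4(t)$. ∎

### 5.5. Proof of the corollaries

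Here $K=K_{t-1,t}$ and $U=U_{t-1,t}$. Their Laplace transforms satisfy
$$1+\hat U(u)=e^{\hat K(u)},\qquad \hat K(u)=\int_{t-1}^t\frac{\mu(r)\,dr}{u+\varepsilon(r,t)}.$$
We use two Tauberian theorems for nonnegative $U$ [12, Theorems 1.7.1 and 4.12.1]. In both, $u\downarrow0$, $x\to\infty$ and the parameters are positive.

- *Karamata:* if $\hat U(u)\sim Du^{-\theta}$, then $\int_0^xU\sim Dx^\theta/\Gamma(\theta+1)$.
- *Kohlbecker:* if $\log\hat U(u)\sim Du^{-\gamma}$, then $\log\int_0^xU\sim\min_{u>0}(ux+Du^{-\gamma})$.

In Corollary 1, $g(x)=xK(x)\to\theta$, which gives the statement for system III. The Lipschitz condition makes $(\mu(r)-\theta a(r))/\varepsilon(r,t)$ bounded, and
$$\hat K(u)=\theta\log\frac{u+\bar a}u+\int_{t-1}^t\frac{\mu(r)-\theta a(r)}{u+\varepsilon(r,t)}\,dr.$$
Hence $\hat U(u)\sim Du^{-\theta}$. Karamata's theorem and (10) give $xU(x)\sim\theta\int_0^xU\sim Dx^\theta/\Gamma(\theta)$.

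In Corollary 2, Laplace's method gives $K(x)\sim D_0x^{-1/q}$, so $\hat K(u)\sim D_0\Gamma(\gamma)u^{-\gamma}$. Kohlbecker's theorem gives the stated asymptotics for $\log\int_0^xU$, with $x=\log S$. They pass to $\log U(x)$ because, by (10),
$$c\int_0^{x-1}U\le xU(x)\le\bar\mu x\Big(1+\int_0^xU\Big).\qquad∎$$

## 6. Bounds for the limiting mean

We use the standard comparison of generators [11, Chapter 5]. First we check that every $P^j_{s,t}$ preserves nondecreasing convex functions.

Regard killing in (4) as a jump to an absorbing state $-1$. It suffices to show that the resulting chain is stochastically monotone. Its upward jumps from the states $n\ge0$ do not depend on $n$. By the usual criterion, we need only check that for $-1\le l<n$ the intensity of jumps from $n$ into $\{-1,\dots,l\}$ is nonincreasing in $n$.

This is clear for $\tilde B_1$. For $\tilde B_2$ the intensity is
$$1+\sum_{i=0}^l\frac{i+1}{(n-i)(n+1)}\quad(n<S),\qquad \sum_{k=n-l}^S\frac1k\quad(n\ge S).$$
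Both expressions are nonincreasing in $n$. At $n=S-1$ the first is at least $\sum_{i=0}^l1/(S-1-i)$, which is at least the second at $n=S$.

*Proof of Theorem 2.* (i) For convex $f$ we have $A_2f\ge A_1f$ and $B_2f\ge B_1f$, term by term. Let $(i,j)$ be one of $(1,2),(1,3),(2,4),(3,4)$. Put $f(n)=n$ and $f_r=P^i_{r,t}f$. Differentiating $Ef_r(X_j(r))$ and using (3) gives
$$\varphi_j(t)-\varphi_i(t)=\int_{-\infty}^tE\big[(L^j_r-L^i_r)f_r(X_j(r))\big]\,dr,\tag{16}$$
and the integrand is nonnegative.

As $r\uparrow t$, with $S$ fixed,
$$f_r(S+1)-2f_r(S)+f_r(S-1)=M(r,t)+O((t-r)^2)>0.$$
The terms with $k=2$ therefore make $(A_2-A_1)f_r(S-1)$ and $(B_2-B_1)f_r(S+1)$ positive. Every state has positive probability, and $a$ vanishes on no interval. Hence (16) is positive. The inequality $Sm<\varphi_1$ follows from (2).

(ii) By (2) and (i), the lower bound follows once $\inf_rP\{X_j(r)\ge2S\}\ge c$ for $j=2,3$ and large $S$.

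In system II, the number of departures during a period is bounded by a Poisson variable with mean $S\bar\mu$, independent of the input. This variable is at most $2S\bar\mu$ with probability at least $1/2$. The number of arriving batches larger than $S/2$ is Poisson with mean at least $\bar a/2$, so it exceeds $4\bar\mu+4$ with probability at least $c$.

In system III, take an integer $T\ge4/\bar a$ and put $\delta=1/(2T\bar\mu)$. During $[r-T,r]$, at least $3S$ customers arrive with probability tending to $1$. With probability at least $e^{-T\bar\mu/\delta}$, no potential service batch exceeds $\delta S$. With probability at least $1/2$, the smaller potential batches have total size at most $S$. These three events are independent, which gives the claim.

Now let $\max m<1$. In the coupling of Section 5.1, system I equals the infinite-server system outside $\mathcal B$. Its second moment is $O(S^2)$ by Lemma 1. So (3), (8) and the Cauchy–Schwarz inequality give $\varphi_1(t)-Sm(t)\to0$.

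(iii) For convex $f$,
$$L^4f(n)\le a\big(f(n+S)-f(n)\big)+\mu\big(f((n-S)^+)-f(n)\big).$$
On the multiples of $S$, the right side generates $SQ$, where $Q$ is the single-server queue with intensities $a$ and $\mu$. As in (16), $\varphi_4(t)\le S\,EQ(t)$.

The queue $Q$ is dominated by the one with intensities $\rho^*\mu$ and $\mu$, whose limiting law is geometric. Hence $E(Q(r)-1)^+\le\rho^{*2}/(1-\rho^*)$. Apply (2) with one server. ∎

## 7. Example

The intensities used in [1] correspond to $S=100$ and
$$a(t)=\frac i{100}(1+\sin2\pi t),\qquad \mu(t)=3+\cos2\pi t,\qquad i=10,20,50.$$
Condition (1) holds with $d=3$, and $\rho^*=0.0075\,i<1$. For $i=10$, Theorem 2 places the four means in an interval of length less than $0.61$, although they do not all coincide.

Now keep $a$ and $\mu$ fixed with $i=50$, and let $S$ grow. The corollaries give the following orders.

| $t$ | $p_0^{(3)}(t)$ | $p_0^{(4)}(t)$ |
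|---|---|---|
| $0$ | $S^{-2}$ | $S^{-1}\log^7S$ |
| $1/4$ | $S^{-2}$ | $S^{-1}\log^2S$ |
| $1/2$ | $S^{-2}$ | $S^{-1}\log^3S$ |
| $3/4$ | $S^{-4/3}$ | $S^{-1}\exp\{(c+o(1))(\log S)^{2/5}\}$ |

These are limiting statements. The large parameter for system IV is $\log S$, and we do not claim numerical accuracy at $S=100$.

## 8. Conclusion

The common drift keeps the four limiting means close in light traffic, but either kind of batching strictly increases the mean. The idle probabilities lie on four different scales. When both kinds of batches are present, the logarithmic exponent follows the instantaneous load with no time lag.

Three questions remain open: the bounded factor in Theorem 1(ii), a closed form for $c_4$ with constant intensities, and error terms that would make the asymptotics usable for moderate $S$.
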